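\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Poisson-Gaussian Mixture Process: A Short Pathwise Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Poisson-Gaussian Mixture Process (POGAMP) of Gon\c{c}alves, Prates and Aguilar has a prescribed distribution $f$ at the points of a Poisson process and is a conditioned Gaussian process elsewhere. This paper gives a short proof of their existence theorem, at full strength and under weaker assumptions. The process is written down explicitly, by Matheron's rule, as a Gaussian path plus a kriging correction. The same formula shows that their second theorem, on convergence of the finite-dimensional distributions to $f$, is false as stated. We give counterexamples and prove a corrected version.
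\end{abstract}

\section{Introduction}

A geostatistical model has to assign a probability law to a whole surface, although data are collected at only finitely many sites. For a Gaussian process (GP), a mean and a covariance function are enough. Skewed or heavy-tailed models need more care, because a convenient family of multivariate densities need not be the family of finite-dimensional distributions (FDDs) of any process.

\citet{GPA} avoid this difficulty by imposing the desired family $f$ only at the points of a latent Poisson process. The rest of the surface is filled in by a conditioned GP. They call the result the Poisson-Gaussian Mixture Process (POGAMP). Their main theorem (Theorem 1 there), on which the model and its inference rest, says that this description defines a probability measure on continuous surfaces and finite point patterns.

Their proof, the only one we know, has several stages. It first establishes a lemma for joining a marginal and a conditional measure. For fixed locations it then reweights the GP measure, and it factorizes the Radon-Nikodym derivative to identify the conditional laws. Next, a continuity and dominated convergence argument is used for the measurability of the reweighted measure in the locations. Finally, the lemma is applied twice, once for the locations and once for their number.

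A different description of conditioned GPs has long been used for simulation. In conditioning by kriging, or Matheron's rule, one draws an unconditioned path and adds the kriging interpolant of its errors at the conditioning sites \citep{JH,CD}. \citet{Wilson20,Wilson21} develop this rule for sampling functions, including from the inducing-point approximations of \citet{Titsias}. Closest to our argument, \citet[Propositions 1 and 3]{Ortega} observe that, at fixed sites, the rule gives a Kolmogorov-consistent process whatever the law of the imposed values. The rule and that observation are not ours.

Our contribution is to apply the rule at the Poisson points, which makes the POGAMP a continuous function of two independent objects: a GP and a finite list of sites and values. This has three benefits: (1) existence reduces to one covariance computation, with no joining lemma, change of measure or limiting argument; (2) the assumptions of continuity, uniform integrability and finite variance on $f$ are no longer needed; (3) the behavior of the process at high intensity becomes a question about kriging.

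The third point leads to a correction. Theorem 2 of \citet{GPA} asserts that the FDDs of the POGAMP converge to $f$ as the intensity grows. We show that this can fail, even for their Student-$t$, skew-normal and skew-$t$ families, and we prove convergence under additional hypotheses. The failures have precedents in interpolation theory. \citet{RZ} show that exponential-kernel interpolation of noisy data is inconsistent, and \citet{VB} show that the consistency of kriging for continuous functions depends on a bound for the kriging weights.

Section \ref{sec:model} states the existence theorem, and Section \ref{sec:prop} draws the consequences of the construction. Proofs are in Appendix \ref{app:proofs}, and examples of $f$ are checked in Appendix \ref{app:ex}. The existence proof uses nothing from Section \ref{sec:prop}.

\section{A pathwise construction of the model}

\subsection{The Poisson-Gaussian mixture process}\label{sec:model}

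Let $S\subset\R^d$ be compact. Let $\cY$ be the space of continuous real functions on $S$ with the supremum norm. Its Borel $\sigma$-algebra $\cB(\cY)$ is generated by the point evaluations. Let $\cN$ be the set of finite subsets of $S$, with the $\sigma$-algebra $\cB(\cN)$ generated by the counts $N\mapsto|N\cap B|$, for Borel $B$. We write $S_N$ for the list of the points of $N$ in lexicographic order, and $S^k_<\subset S^k$ for the set of such lists of length $k$. Conditioning on $N$ is the same as conditioning on $S_N$.\footnote{The counts are measurable functions of $S_N$. Conversely, $N\mapsto|N^k\cap B|$ is measurable for rectangles $B\subset S^k$, hence for all Borel $B$ by the $\pi$-$\lambda$ theorem. For $B\subset S^k_<$ we have $\{S_N\in B\}=\{|N|=k,\ |N^k\cap B|=1\}$.} Functions are applied to lists coordinatewise.

The model has three ingredients.
\begin{itemize}
\item An intensity $\lambda\ge0$ on $S$, with $\Lambda_S=\int_S\lambda(s)\,ds<\infty$.
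\item A base GP, with law $\cG_Y$ on $\cY$, mean $\mu$ and covariance $\Sigma$, such that the matrix $\Sigma(\bs,\bs)$ is positive definite for all $\bs\in S^k_<$. Both $\mu$ and $\Sigma$ are continuous, since jointly Gaussian variables that converge almost surely also converge in $L^2$.
\item A family $f$ of probability densities $f_\bs$ on $\R^k$, for $\bs\in S^k_<$ and $k\ge1$, such that $(\bs,v)\mapsto f_\bs(v)$ is Borel. We abbreviate $f_{S_N}$ to $f_N$.
\end{itemize}
The first two are as in \citet{GPA}, where $N$ is finite and $\cG_Y$ is a measure on $\cY$. The third is more general than theirs, since they also require $f$ to be continuous and uniformly integrable, with positive definite covariance matrices. A density with smaller support is extended by zero.

Define the row vector of kriging weights
\[
w_\bs(t)=\Sigma(t,\bs)\,\Sigma(\bs,\bs)^{-1},\qquad t\in S.
\]
The conditional Gaussian measure given the values $v$ at $\bs$ is, as usual, the Gaussian law with mean and covariance functions
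\begin{equation}\label{cond}
\mu(t)+w_\bs(t)\bigl(v-\mu(\bs)\bigr)
\qquad\text{and}\qquad
\Sigma(t,u)-w_\bs(t)\,\Sigma(\bs,u).
\end{equation}
For the empty list, $f_\bs=1$ and all terms containing $w_\bs$ are zero.

\begin{defn}\label{def}
\textbf{The POGAMP} \citep{GPA}. A pair $(Y,N)$ is a POGAMP if
\begin{itemize}
\item[i)] the law of $N$ is Poisson with intensity $\lambda$;
\item[ii)] given $N$, the vector $Y_N=Y(S_N)$ has density $f_N$;
\item[iii)] given $(S_N,Y_N)=(\bs,v)$, the remaining values of $Y$ are Gaussian with mean and covariance \eqref{cond}.
\end{itemize}
\end{defn}

\begin{thm}\label{exist}
\textbf{Existence of the POGAMP}. There is a unique probability measure $\cP$ on $(\cY\times\cN,\cB(\cY)\otimes\cB(\cN))$ under which the coordinates $(Y,N)$ satisfy Definition \ref{def}. It is obtained by setting
\begin{equation}\label{path}
Y(t)=X(t)+w_{S_N}(t)\bigl(V-X(S_N)\bigr),\qquad t\in S,
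\end{equation}
where $N$ is Poisson with intensity $\lambda$, $V$ has density $f_N$ given $N$, and $X\sim\cG_Y$ is independent of $(N,V)$.
\end{thm}

The proof opens Appendix \ref{app:proofs}. It includes the verification of Matheron's rule.

\subsection{Properties of the POGAMP}\label{sec:prop}

\subsubsection{Absolute continuity}

The change of measure from which the original proof starts (Proposition 1 of \citealp{GPA}) follows from \eqref{path}. Let $g_\bs$ be the normal density of $X(\bs)$, and let $\cG$ be the POGAMP measure with $f=g$. Under $\cG$, the surface $Y$ is the base GP.

\begin{proposition}\label{ac}
We have $\cP\ll\cG$, with $d\cP/d\cG=f_N(Y_N)/g_N(Y_N)$.
\end{proposition}

\subsubsection{Convergence of the finite-dimensional distributions}

Fix $f$, the base GP and a list $S_R$ of $r$ distinct locations. Let $Y_n$ be the POGAMP with intensity $\lambda_n(\cdot)\ge\lambda_n$, where $\lambda_n\to\infty$. Write $Y_{n,R}=Y_n(S_R)$, and let $Y_{f,R}$ have density $f_{S_R}$. Theorem 2 of \citet{GPA} claims that $Y_{n,R}\xrightarrow{d}Y_{f,R}$, under their assumptions on $f$, provided that $\lambda_{n+1}-\lambda_n$ is bounded below by a positive constant.

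Some link between the densities of different dimensions is clearly needed. Changing $f$ on lists of length $r$ alone changes the claimed limit. Yet it affects the POGAMP only on the event $|N|=r$, whose probability tends to zero. We call $f$ \emph{consistent} if the marginal of $f_\bs$ on any sublist $\bs'$ is $f_{\bs'}$.

The limit is governed by the kriging predictor
\[
M_n(t)=\mu(t)+w_{S_N}(t)\bigl(V-\mu(S_N)\bigr),
\]
where $(N,V)$ belongs to the $n$-th process.

\begin{thm}\label{conv}
\textbf{Convergence of the POGAMP, corrected}. Suppose that every ball centered at a point of $S_R$ meets $S$ in a set of positive volume.
\begin{itemize}
\item[(a)] For every $f$, $Y_{n,R}-M_n(S_R)\to0$ in $L^2$. Hence $Y_{n,R}\xrightarrow{d}Y_{f,R}$ if and only if $M_n(S_R)\xrightarrow{d}Y_{f,R}$.
\item[(b)] This convergence holds if $f$ is consistent and there is $C<\infty$ such that
\begin{equation}\label{dom}
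\int_{\R^k}\bigl[a^\top(v-\mu(\bs))\bigr]^2f_\bs(v)\,dv\le C\,a^\top\Sigma(\bs,\bs)\,a
\end{equation}
for all $k\ge1$, $\bs\in S^k_<$ and $a\in\R^k$.
\end{itemize}
\end{thm}

Condition \eqref{dom} holds with $C=1$ whenever $f$ has the same mean and covariance functions as the base GP. We do not claim that it is necessary. It cannot simply be dropped, however, as the next two propositions show.

\subsubsection{Failure of convergence}

\begin{proposition}\label{rough}
\textbf{Convergence to a different limit}. Let $S=[-1,1]$, $\mu=0$, $\Sigma(t,u)=e^{-|t-u|}$ and $\lambda_n(\cdot)=n$. Let $f$ be consistent. Suppose that, as $a,b\downarrow0$, the law with density $f_{(-a,b)}$ converges weakly to that of a pair $(V_1,V_2)$ whose coordinates both have density $f_{(0)}$ and variance $\sigma_f^2<\infty$. Then
\[
Y_n(0)\xrightarrow{d}UV_1+(1-U)V_2,
\]
where $U$ is uniform on $(0,1)$ and independent of $(V_1,V_2)$. The limit has variance $\sigma_f^2-\frac16E(V_1-V_2)^2$. It therefore has density $f_{(0)}$ only if $V_1=V_2$ almost surely.
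\end{proposition}

For instance, let $f$ make the values at distinct sites independent and standard normal. This family is consistent, satisfies every assumption of \citet{GPA}, and matches the mean and variance of the base GP. The claimed limit has variance $1$, but the true limit has variance $2/3$. (This is the familiar factor for linear interpolation of noise; see \citealp{BHM}.) Appendix \ref{app:ex} shows that convergence also fails for their Student-$t$, skew-normal and skew-$t$ families.

The original argument infers from path continuity that $Y_n(t)$ is close to the value of $Y_n$ at the nearest Poisson point. That step needs a modulus of continuity that is uniform in $n$, and here there is none. Nor is the statement rescued by asking $f$ to come from a process with continuous paths.

\begin{proposition}\label{runge}
\textbf{Divergence}. Let $S=[1,2]$, $\mu=0$, $\Sigma(t,u)=1/(t+u)$ and $\lambda_n(\cdot)=n$. Let $f$ be the family of FDDs of standard Brownian motion. Then $|Y_n(1)|\to\infty$ in probability.
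\end{proposition}

This is a form of Runge's phenomenon. All the results of this subsection are proved in Appendix \ref{app:proofs}.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{exist}]
\textbf{(a) Construction.} On the disjoint union of the sets $S^k_<\times\R^k$, $k\ge0$, with Lebesgue measure (a unit mass for $k=0$), put
\begin{equation}\label{dens}
p(\bs,v)=e^{-\Lambda_S}\lambda(s_1)\cdots\lambda(s_k)\,f_\bs(v).
\end{equation}
Integrating out $v$ leaves the density of the sorted points of a Poisson process with intensity $\lambda$, so $p$ is a probability density. On a product space, take $(S_N,V)$ with density $p$ and an independent $X\sim\cG_Y$. The map
\[
T(x,\bs,v)=x+w_\bs(\cdot)\bigl(v-x(\bs)\bigr)
\]
is continuous from each $\cY\times S^k_<\times\R^k$ to $\cY$, because $\Sigma$ is uniformly continuous, and matrix inversion and the evaluation $(x,\bs)\mapsto x(\bs)$ are continuous. So, with $Y=T(X,S_N,V)$, the pair $(Y,N)$ is a random element of $\cY\times\cN$. Let $\cP$ be its law.

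\textbf{(b) Verification.} Property i) holds by construction. Since $w_\bs(s_j)$ is the $j$-th unit vector, $Y_N=V$, which gives ii). Since $X$ is independent of $(S_N,V)$, Fubini's theorem shows that the law of $Y$ given $(S_N,Y_N)=(\bs,v)$ is that of $T(X,\bs,v)$. This process is affine in $X$, hence Gaussian, and it has the mean in \eqref{cond}. Its covariance is
\[
\Sigma(t,u)-w_\bs(t)\Sigma(\bs,u)-\bigl[\Sigma(t,\bs)-w_\bs(t)\Sigma(\bs,\bs)\bigr]w_\bs(u)^\top,
\]
and the bracket vanishes by the definition of $w_\bs$. This gives iii).

Finally, i)--iii) prescribe the joint law of $N$ and any finitely many values of $Y$, so $\cP$ is unique.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ac}]
By \eqref{dens}, replacing $g$ by $f$ multiplies the law of $(X,S_N,V)$ by $f_N(V)/g_N(V)$, where $g_N>0$. In both cases $(Y,N)$ is the same function of this triple, and $V=Y_N$.
\end{proof}

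\begin{proof}[Proof of Theorem \ref{conv}]
(a) Fix $t$ in $S_R$. By \eqref{path},
\begin{equation}\label{res}
Y_n(t)-M_n(t)=(X-\mu)(t)-w_{S_N}(t)\,(X-\mu)(S_N).
\end{equation}
Given $N$, this is the error of the best linear predictor of $X(t)$ from $X(S_N)$. It is centered, and its variance $\sigma_N^2(t)$ is at most $\Sigma(t,t)$ and at most $\Var(X(t)-X(u))$ for each $u\in N$. This is the standard bound on the kriging variance \citep[see][]{VB}. Let $B_\epsilon$ be the ball of radius $\epsilon$ about $t$. Splitting according to whether $N$ meets $B_\epsilon$, we get
\[
E\,\sigma_N^2(t)\le\sup_{u\in S\cap B_\epsilon}\Var\bigl(X(t)-X(u)\bigr)+\Sigma(t,t)\,e^{-\lambda_n\vol(S\cap B_\epsilon)}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ gives $E\,\sigma^2_N(t)\to0$. The equivalence follows from Slutsky's theorem.

(b) Given $N$, draw values $W_n$ at the sites $N\cup S_R$ from $f$, independently of $X$. By consistency, $W_n(S_R)$ has the law of $Y_{f,R}$, and we may take $V=W_n(S_N)$. Then $W_n(t)-M_n(t)$ is the right side of \eqref{res} with $W_n$ in place of $X$. Applying \eqref{dom} given $N$, we obtain
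\[
E\bigl(W_n(t)-M_n(t)\bigr)^2\le C\,E\,\sigma_N^2(t)\to0.
\]
Hence $M_n(S_R)\xrightarrow{d}Y_{f,R}$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rough}]
With probability tending to one, $N$ has points on both sides of $0$. Let $-A<0<B$ be the nearest ones, and put
\[
\alpha=\frac{\sinh B}{\sinh(A+B)},\qquad \beta=\frac{\sinh A}{\sinh(A+B)}.
\]
For every $u\notin(-A,B)$ we have $\alpha e^{-|u+A|}+\beta e^{-|u-B|}=e^{-|u|}$. So $\alpha$ and $\beta$ are the only nonzero kriging weights at $0$, and
\[
M_n(0)=\alpha Y_n(-A)+\beta Y_n(B).
\]
The pair $(nA,nB)$ converges in law to two independent standard exponential variables. Hence $(A,B,\alpha,\beta)\xrightarrow{d}(0,0,U,1-U)$.

Let $\psi_{a,b}$ and $\psi$ be the characteristic functions of $f_{(-a,b)}$ and of $(V_1,V_2)$. By assumption, $\psi_{a,b}\to\psi$ uniformly on compact sets as $a,b\downarrow0$. Since $f$ is consistent and $0\le\alpha,\beta\le1$,
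\[
E\,e^{i\theta M_n(0)}=E\,\psi_{A,B}(\theta\alpha,\theta\beta)+o(1)\to E\,\psi\bigl(\theta U,\theta(1-U)\bigr).
\]
Theorem \ref{conv}(a) transfers this limit to $Y_n(0)$. Given $U$, the limit has constant mean and variance $\sigma_f^2-U(1-U)E(V_1-V_2)^2$. Since $E[U(1-U)]=1/6$, the variance formula follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{runge}]
The kernel $\Sigma(t,u)=\int_0^\infty e^{-tx}e^{-ux}\,dx$ is positive definite, because distinct exponentials are linearly independent. Also $\Var(X(t)-X(u))=(t-u)^2/[2tu(t+u)]$, so the base GP has a continuous version by Kolmogorov's criterion.

Given $|N|=k$, we may take $N=\{u_1,\dots,u_k\}$, where $u_1,u_2,\dots$ are i.i.d.\ uniform on $S$. Let $\ell_k(t)$ be the kriging weight of $u_1$ at $t$. It is a polynomial in $t$ of degree less than $k$, divided by $\prod_{j\le k}(t+u_j)$. It equals $1$ at $u_1$ and $0$ at $u_2,\dots,u_k$. Therefore
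\[
\ell_k(t)=\frac{2u_1}{t+u_1}\prod_{j=2}^k\frac{h(t,u_j)}{h(u_1,u_j)},\qquad h(t,u)=\frac{t-u}{t+u}.
\]
By the strong law of large numbers, applied given $u_1$, we have $k^{-1}\log|\ell_k(1)|\to\phi(1)-\phi(u_1)$ almost surely, where
\begin{align*}
\phi(t)&=\int_1^2\log|h(t,u)|\,du\\
&=(t-1)\log(t-1)+(2-t)\log(2-t)-1-\int_1^2\log(t+u)\,du.
\end{align*}
The first two terms are nonpositive and vanish at $t=1$, and the last integral is strictly increasing in $t$. So $\phi(1)>\phi(u_1)$, and $|\ell_k(1)|$ grows exponentially, almost surely.

Let $\delta_k=\min_{2\le j\le k}|u_j-u_1|$, so that $P(\delta_k<k^{-2})\le2/k$. Consider the variance of Brownian motion at $u_1$ given its values at $0,u_2,\dots,u_k$. It equals $ab/(a+b)$, where $a$ and $b$ are the distances from $u_1$ to its left and right neighbors among these times, or $a$ if there is no right neighbor. In either case it is at least $\delta_k/2$.

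Given the points, $M_n(1)$ is therefore centered normal with variance at least $\ell_k(1)^2\delta_k/2$. This bound tends to infinity in probability as $k\to\infty$. Since $|N|\to\infty$ in probability, so does $|M_n(1)|$, and Theorem \ref{conv}(a) completes the proof.
\end{proof}

\section{Examples of $f$ distributions}\label{app:ex}

\begin{enumerate}
\item \emph{Independent mixing variables at each site.} The skew-$t$ family in Appendix B of \citet{GPA} consists of the laws, at finitely many sites $t$, of
\[
\xi+\tau Z_1(t)^{-1/2}\Bigl(\delta Z_2(t)+(1-\delta^2)^{-1/2}G(t)\Bigr).
\]
Here $\tau>0$, $|\delta|<1$, and $G$ is a centered GP of unit variance, whose correlation function we take to be continuous. The $Z_1(t)$ are $\mathrm{Gamma}(\nu/2,\nu/2)$ with $\nu>2$, and the $Z_2(t)$ are standard half-normal. All of them are independent of each other and of $G$. The Student-$t$ family has $\delta=0$. The skew-normal family has $Z_1\equiv1$ and $\delta\ne0$.

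These families are consistent and have finite variance. As $a,b\downarrow0$, the pair $(G(-a),G(b))$ tends in law to $(G(0),G(0))$, while the mixing variables at the two sites stay independent. So the hypothesis of Proposition \ref{rough} holds. Given $G(0)$, the variables $V_1$ and $V_2$ are independent and, almost surely, have no atoms. Thus $V_1\ne V_2$ almost surely, and with the base GP of that proposition the FDDs do not converge to $f$.

\item \emph{One mixing variable for the whole surface.} Let $f$ be the family of FDDs of $\mu+\zeta\,(X'-\mu)$, where $X'\sim\cG_Y$, and $\zeta>0$ is independent of $X'$ with $E\zeta^2<\infty$. Then $f$ is consistent and \eqref{dom} holds with $C=E\zeta^2$, so Theorem \ref{conv}(b) applies. Taking $\zeta^{-2}\sim\mathrm{Gamma}(\nu/2,\nu/2)$ covers the classical multivariate $t$ distribution with $\nu>2$.
\end{enumerate}

\end{document}
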